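# The exponential tails of the softmax layer: a concentration-of-measure and saddlepoint approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ridge-regularized learning with a smooth convex Lipschitz loss, such as softmax classification, with a fixed number of outputs and $p=O(n)$. The samples are i.i.d. from a finite mixture of concentrated vectors with bounded means, whose coordinates may be dependent. We prove matching large deviation bounds, at speed $n$, for smooth test and training performances. The rate is an explicit variational formula, with a smoothing parameter sent to zero after $n\to\infty$. We then ask when Gaussian data give the right exponent. Suppose that, given the class, a block of features is centred and independent of the label and of the other features. Making this block Gaussian leaves the log-Laplace transform of the test performance asymptotically unchanged on a fixed interval around the origin. An example shows that this can fail further out.

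## The learning algorithm

- Samples: independent copies $(x_i,y_i)_{i\le n}$ of $(x,y)\in\mathbb R^p\times\mathcal Y$, and $X=(x_1,\dots,x_n)$.
- Weights: $\beta\in\mathbb R^{p\times k}$, giving the score $\beta^Tx\in\mathbb R^k$.
- Training: $\hat\beta$ minimizes
$$F(\beta)=\frac1n\sum_{i=1}^n\rho(\beta^Tx_i,y_i)+\frac\lambda2\|\beta\|^2 .$$

**Performance.** For $\ell:\mathbb R^k\times\mathcal Y\to\mathbb R^m$, put
$$R(\beta)=\mathbb E\,\ell(\beta^Tx,y),\qquad \hat R(\beta)=\frac1n\sum_i\ell(\beta^Tx_i,y_i),\qquad \Pi=(R(\hat\beta),\hat R(\hat\beta)).$$

**Goal.** Find the probability of any value of $\Pi$, typical or not, up to a factor $e^{o(n)}$.

## Setting and conclusions

### Hypotheses

The numbers $k,K,m,\kappa$ are fixed. Everything else may depend on $n$.

- **(H1)** $p\le\kappa n$ and $1/\kappa\le\lambda\le\kappa$.
- **(H2)** Each sample has a class $c=c(y)\in\{1,\dots,K\}$. Conditionally on $c$, we have $\|\mathbb Ex\|\le\kappa$, and every 1-Lipschitz $f$ satisfies
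$$\mathbb P(|f(x)-\mathbb Ef(x)|\ge u)\le2e^{-u^2/\kappa^2}\qquad(u>0).$$
- **(H3)** $\rho(\cdot,y)$ is convex. Both $\rho(\cdot,y)$ and $\ell(\cdot,y)$ are $C^4$, with derivatives of orders 1 to 4 bounded by $\kappa$. Also $|\ell(0,y)|\le\kappa$.

(H2) is the one-column form of the hypothesis of Louart, Couillet and Seddik [1]. It holds when each class is a Lipschitz image of a Gaussian vector and has bounded mean, which is their model of GAN data. The covariances may be singular, and within a class $y$ may depend on $x$ in any way. (H3) covers the softmax cross-entropy and smooth robust regression. It excludes the square loss, and reaches the 0–1 error only through smooth approximations.

### Conclusions under (H1)–(H3)

- **(Exact exponent, Theorem 1.)** $\Pi$ satisfies matching large deviation bounds. The rate is variational and is computed at a resolution $\sigma$, sent to $0$ after $n\to\infty$.
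- **(Gaussian window, Theorem 2.)** Let a block of features be centred and independent of the label and the other features, given the class. For $|\theta|\le\theta_0$, the quantity $\frac1n\log\mathbb Ee^{n\theta R(\hat\beta)}$ asymptotically depends on this block only through its class covariances.
- **(End of the window, Proposition 3.)** In a logistic regression example, one irrelevant non-Gaussian feature gives probability at least $e^{-Cn}$ to a test loss that is impossible on Gaussian data.

### Earlier work

In [1,2], the weights are shown to concentrate under a contraction condition, with unspecified constants in the exponent, and their first two moments are predicted. Later work describes the typical behaviour on non-Gaussian data [3,4]. The most general result we know is [5], under a Poincaré inequality. These results do not give probabilities of atypical outcomes.

At the exponential scale, the closest works are Kac–Rice computations for Gaussian data [6,7]. Asgari, Montanari and Saeed [7] prove an upper bound, also for non-convex losses, and leave the matching lower bound aside. For linear regression, [8] computes large deviations of the minimal loss by the replica method. To our knowledge, matching bounds for softmax were not available even on Gaussian mixtures.

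Our starting point is the saddlepoint method for M-estimators in fixed dimension [9]. For sums, its usual form is justified when $p^2=o(n)$ [10], and corrections appear when $p\asymp n$. A universal window followed by a non-universal regime is known for the top eigenvalue of Wigner matrices with independent entries [11]. Related questions for spin glasses are treated in [12].

**Contents.** 1. Concentration tools. 2. The rate function. 3. Density of the weights. 4. Integration over the weights. 5. Range of the Gaussian prediction.

## 1. Concentration tools

### Notations

Following [1], $x\propto\mathcal E_2$ means that $x$ satisfies the inequality of (H2) with a bounded constant. We use the standard martingale bound: a function of independent $x_i\propto\mathcal E_2$ that is $a_i$-Lipschitz in $x_i$ is subgaussian with variance $C\sum a_i^2$.

Constants $C$ depend on $k,K,m,\kappa$ and, unless stated otherwise, on auxiliary parameters fixed before $n\to\infty$. All $o(1)$ terms are uniform given these parameters. A term $o_\varepsilon(1)$ tends to $0$ with $\varepsilon$, uniformly in $n$. The symbol $\mathbb E_x$ integrates $(x,y)$ only.

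We identify $\mathbb R^{p\times k}$ with Euclidean $\mathbb R^d$, $d=pk$. We write $x\otimes g=xg^T$, and $\Sigma\otimes U$ for the operator $\beta\mapsto\Sigma\beta U^T$. Let $\Sigma_c=\mathrm{Cov}(x\mid c)$. For a $d\times d$ matrix $M$ with $p\times p$ blocks $M_{ab}$, set
$$T_c(M)=\Big(\tfrac1n\operatorname{tr}\Sigma_cM_{ab}\Big)_{a,b\le k}.$$
The map $T_c$ preserves positivity, $\|T_c(M)\|\le C\|M\|$, and $\operatorname{tr}(T_c(M)U)=\frac1n\operatorname{tr}M(\Sigma_c\otimes U)$.

### Quadratic forms and changes of measure

The following facts are essentially known; see [1,13].

**Lemma 1.** *Let $x\propto\mathcal E_2$ have bounded mean and covariance $\Sigma$.*

1. *$\operatorname{Var}f(x)\le C(\mathbb E\|\nabla f\|^2+\sup\|\nabla^2f\|^2)$. Hence $\operatorname{Var}(x^TMx)\le C\|M\|_F^2$, and $\|\mathbb E[(xx^T-\Sigma)a]\|_F\le C\|a\|_{L^2}$ for every random variable $a$.*
2. *After a change of measure with density bounded in $L^2$, we still have $x\propto\mathcal E_2$ with bounded mean. The covariance moves by $O(1)$ in Frobenius norm.*
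3. *A matrix $X$ with $n$ independent such columns satisfies $\mathbb P(\|X\|\ge D\sqrt n)\le e^{-D^2n/C}$ for $D\ge C$.*

**Proof.** The set where $f\le\operatorname{med}f$ and $\|\nabla f\|^2\le4\mathbb E\|\nabla f\|^2$ has probability at least $1/4$. The distance from $x$ to it therefore has bounded moments. Taylor's formula at the nearest point bounds $(f-\operatorname{med}f)_+$, and the same argument applies to $-f$. The last claim of 1 follows by duality.

Item 2 follows from Cauchy–Schwarz and item 1. Item 3 is a union bound over nets of the two unit spheres. ∎

### Diffuse weights

Put
$$\eta=\sqrt{\log n/n},\qquad s=n/\sqrt{\log n}.$$
Call a random $\delta\in\mathbb R^{p\times j}$, with $j$ fixed, *diffuse* if $\mathbb E\|\delta\|^4\le C$ and $\mathbb E\langle u,\delta\rangle^4\le C\eta^4$ for all unit $u$.

On a bounded set, a reweighting by $e^{o(n)}$ turns any law into a point plus a diffuse part. The next lemma is a one-step relative of Eldan's localization [14].

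**Lemma 2.** *Let $\pi$ be a nonzero finite measure, and let $\mu$ maximize $\mathcal N(\mu)=\int e^{-s\|\beta-\mu\|^2/2}\pi(d\beta)$. Under the probability $\pi'\propto e^{-s\|\beta-\mu\|^2/2}\pi$, the vector $\delta=\beta-\mu$ satisfies $\mathbb Ee^{\langle u,\delta\rangle}\le e^{\|u\|^2/2s}$. In particular, $\mu$ is the mean of $\pi'$.*

**Proof.** We have $e^{-\|u\|^2/2s}\,\mathbb Ee^{\langle u,\delta\rangle}=\mathcal N(\mu+u/s)/\mathcal N(\mu)\le1$. ∎

Concentrated data see every diffuse vector as Gaussian noise. Related central limit theorems appear in [5,15].

**Lemma 3.** *Let $x$ be as in Lemma 1, and let $\delta$ be diffuse and independent of $(x,y)$. Suppose that $\varphi(\zeta,x,y)$ and $\nabla_\zeta\varphi$ are bounded by $b(x,y)e^{C|\zeta|}$, with $\mathbb Eb^4\le C$.*

1. *Take $\zeta\sim N(0,\delta^T\Sigma\delta)$, independent of $(x,y)$ given $\delta$. Then, in probability,*
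$$\mathbb E_x\varphi(\delta^Tx,x,y)-\mathbb E_{x,\zeta}\varphi(\zeta,x,y)\to0 .$$
2. *Suppose also that $\delta$ is centred Gaussian and that $\nabla^2_\zeta\varphi$ obeys the same bound. Take an independent $\zeta\sim N(0,\mathbb E\delta^T\Sigma\delta)$. Then, in probability,*
$$\big\|\mathbb E_x[x\varphi(\delta^Tx,x,y)]-\mathbb E[x\varphi(\zeta,x,y)]-\Sigma\delta\,\mathbb E\nabla\varphi(\zeta,x,y)\big\|\to0 .$$

**Proof.** 1. For bounded $\|\delta\|$, both $\delta^Tx$ and $\zeta$ are uniformly subgaussian. Cutting $\varphi$ off outside a large box and taking Fejér means reduces the claim to $j=1$ and $\varphi=a(x,y)e^{i\zeta}$, with $a$ bounded in $L^2$. Since $\delta^T\mathbb Ex\to0$, we may centre $x$.

For $|h|\le1$, the function $f(x)=\mathbb E_\delta[h(\delta)e^{i\delta\cdot x}]$ is $C\eta$-Lipschitz. By duality in $h$,
$$\mathbb E_\delta\big|\mathrm{Cov}_x(a,e^{i\delta\cdot x})\big|\le C\eta\|a\|_{L^2}.\tag{1}$$
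It remains to identify $\chi(\delta)=\mathbb E_xe^{i\delta\cdot x}$.

Let $M=\mathbb E\nabla^2f(x)$ and $v(x)=\nabla f(x)-Mx$. With $\delta'$ an independent copy of $\delta$, Cauchy–Schwarz and (1) give
$$\mathbb E\|\nabla v\|_F^2\le\mathbb E\Big[\langle\delta,\delta'\rangle^2\,\big|\mathrm{Cov}_x(e^{i\delta\cdot x},e^{i\delta'\cdot x})\big|\Big]\le C\eta^{5/2}.$$
Each coordinate of $v$ has Hessian of norm at most $C\eta^3$. By Lemma 1,
$$|\mathbb E\,x\cdot v(x)|^2\le Cp\sum_l\operatorname{Var}v_l\le Cn(\eta^{5/2}+n\eta^6)\to0.$$
Now $\mathbb E\,x\cdot v=\mathbb E_\delta[h(\delta)(\delta\cdot\nabla\chi+\delta^T\Sigma\delta\,\chi)]$, and $h$ is arbitrary. So $\delta\cdot\nabla\chi+\delta^T\Sigma\delta\,\chi\to0$ in $L^1$.

Apply this to $\tau\delta$, and integrate the derivative of $\chi(\tau\delta)e^{(\tau^2-1)\delta^T\Sigma\delta/2}$ over $\tau\in[\tau_0,1]$. Letting $\tau_0\to0$ gives $\chi(\delta)-e^{-\delta^T\Sigma\delta/2}\to0$.

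2\. Put $v(\delta)=\mathbb E_x[x\varphi]-\Sigma\delta\,\mathbb E_x\nabla\varphi$, with $\varphi$ evaluated at $\delta^Tx$. Its Jacobian in the column $\delta_a$ is
$$\mathbb E_x[(xx^T-\Sigma)\partial_a\varphi]-\Sigma\delta\,\mathbb E_x[\nabla\partial_a\varphi\;x^T].$$
By Lemma 1, its Frobenius norm is at most $Ce^{C\|\delta\|^2}$. This has bounded moments, since $\mathrm{Cov}\,\delta$ has bounded trace and norm $O(\eta^2)$. The Gaussian Poincaré inequality gives $\mathbb E\|v-\mathbb Ev\|^2\le C\eta^2$.

In $\mathbb Ev$, the second term has norm $O(\eta)$, as one sees by testing against unit vectors. For the first, $\delta^Tx$ is Gaussian given $x$. Its covariance differs from $\mathbb E\delta^T\Sigma\delta$ by $o(1)$ in probability, by Lemma 1. Thus $\mathbb E_\delta\varphi(\delta^Tx,x,y)-\mathbb E_\zeta\varphi(\zeta,x,y)\to0$ in $L^2$, and we use $\|\mathbb E[xa]\|\le C\|a\|_{L^2}$. Finally, apply item 1 to $\nabla\varphi$, noting that $\delta^T\Sigma\delta$ concentrates. ∎

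### A local limit theorem in proportional dimension

Let $\gamma_\sigma$ denote the density of $N(0,\sigma^2I/n)$, in any dimension.

We use the sharp Young inequality [16] in the following form. Let $N\ge2$ and $q=N/(N-1)$. Among probability densities on $\mathbb R^d$, the ratio $\|f^{*N}\|_\infty/\|f\|_q^N$ is maximized by every nondegenerate Gaussian. Deducing entropy bounds from Young's inequality, or from Wasserstein proximity, are ideas from [17].

**Lemma 4.** *Let $\psi_1,\dots,\psi_n\propto\mathcal E_2$ be independent centred vectors of $\mathbb R^d$, with a bounded number of distinct laws. Put $\bar\psi=\frac1n\sum\psi_i$, $\Omega=\frac1n\sum\mathrm{Cov}\,\psi_i$ and $\mathcal Z=(n/2\pi)^{d/2}\det(\sigma^2+\Omega)^{-1/2}$. Then, uniformly in $v\in\mathbb R^d$,*
$$\mathcal Z\,e^{-n\|v\|^2/2\sigma^2-o(n)}\le\mathbb E\gamma_\sigma(\bar\psi+v)\le\mathcal Z\,e^{o(n)}.$$

**Proof.** Split the indices into $N$ blocks of identical composition. The $O(1)$ leftover indices only shift $v$, by a centred vector of mean square $O(1/n)$, so we ignore them. Let $Y_l$ be $\sqrt{N/n}$ times the sum over block $l$. Then $\sqrt n\,\bar\psi=N^{-1/2}\sum Y_l$. The $Y_l$ are i.i.d. with covariance $\Omega$, up to a negligible $O(1/n)$. Moreover $Y_l\propto\mathcal E_2$ with a constant independent of $N$.

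*Coupling with $G\sim N(0,\Omega)$.* Let $a$ be a summand of $Y_1$, and $b$ a centred Gaussian vector with the same covariance. For $Z\sim N(0,I)$, put $L_a(Z)=\mathbb E_ae^{a\cdot Z/\tau-\|a\|^2/2\tau^2}$. If $h$ is 1-Lipschitz, then
$$|\mathbb Eh(a+\tau Z)-\mathbb Eh(b+\tau Z)|=|\mathrm{Cov}(h(\tau Z),L_a-L_b)|\le\tau\|L_a-L_b\|_{L^2}.$$
With primes denoting independent copies,
$$\|L_a-L_b\|_{L^2}^2=\mathbb E\big[e^{a\cdot a'/\tau^2}-2e^{a\cdot b'/\tau^2}+e^{b\cdot b'/\tau^2}\big]=O(n^{-3/2}).$$
Indeed, the terms of order at most 2 cancel, and $\sqrt n$ times each inner product is uniformly subexponential. Swapping the summands one at a time gives $\mathcal W_1(Y_1,G)\le2\tau\sqrt d+O(n^{1/4})$. As $\tau$ is arbitrary, this Wasserstein distance is $o(\sqrt n)$. The fourth moments are $O(n^2)$, so some coupling satisfies
$$\mathbb E\|Y_1-G\|^2=o(n).\tag{2}$$

*Upper bound.* Let $f$ and $f_0$ be the densities of $Y_1+\sigma Z$ and $G+\sigma Z$, and let $h_0$ be the entropy of $f_0$. Put $A_\varepsilon=\{f\ge e^{-h_0+\varepsilon n}\}$.

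The function $\log f+\|\cdot\|^2/2\sigma^2$ is convex, so
$$\log f(u+u')\ge\log f(u)+\nabla\log f(u)\cdot u'-\|u'\|^2/2\sigma^2.$$
Also $\log f\le-h_0+Cn$. Taking $u'=\sigma^2\nabla\log f(u)$ shows that $\|\nabla\log f\|\le C\sqrt n$ on $A_\varepsilon$. Hence $A_{\varepsilon/2}$ contains the $\alpha\sqrt n$-neighbourhood of $A_\varepsilon$, for some $\alpha>0$ independent of $N$.

The volume of $A_{\varepsilon/2}$ is at most $e^{h_0-\varepsilon n/2}$, so its $f_0$-mass tends to $0$. By (2), $\mathbb E\operatorname{dist}(Y_1+\sigma Z,A_\varepsilon)\ge\alpha\sqrt n/2$. By concentration, the $f$-mass of $A_\varepsilon$ is at most $2e^{-\alpha^2n/C}$. These constants do not depend on $N$. For $N$ large, therefore,
$$\|f\|_q^N=\Big(\int f\cdot f^{\frac1{N-1}}\Big)^{N-1}\le e^{-h_0}\Big(e^{\frac{\varepsilon n}{N-1}}+2e^{\frac{Cn}{N-1}-\frac{\alpha^2n}C}\Big)^{N-1}\le3^Ne^{-h_0+\varepsilon n}.$$
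Jensen's inequality gives $\|f_0\|_q^N\ge e^{-h_0}$. Young's inequality then yields $\|f^{*N}\|_\infty\le3^Ne^{\varepsilon n}\|f_0^{*N}\|_\infty$. After rescaling, this is the upper bound.

*Lower bound.* We construct jointly Gaussian $G_1,\dots,G_N$, each of law $N(0,\Omega)$, independently across the eigendirections of $\Omega$. For an eigenvalue $e$, put $b=\sigma^2/(\sigma^2+e)$. Use the $N\times N$ correlation matrix with eigenvalue $b$ on constant vectors and $1+\frac{1-b}{N-1}$ on their orthogonal complement.

In this direction, the relative entropy with respect to the product law is at most $-\frac12\log b-\frac{1-b}2+\frac1N$. The variance of $N^{-1/2}\sum G_l$, divided by $2\sigma^2$, is $\frac{1-b}2$.

Draw each $Y_l$ from $G_l$ through the coupling (2), independently. This does not increase the relative entropy with respect to the product law, and the $Y_l$ remain centred. The Gibbs variational principle gives
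$$\log\mathbb Ee^{-n\|\bar\psi+v\|^2/2\sigma^2}\ge-\tfrac12\log\det(I+\Omega/\sigma^2)-\frac{n\|v\|^2}{2\sigma^2}-\frac dN-o(n).$$
Let $N\to\infty$. ∎

### Determinants

The next lemma is a block version, for concentrated columns, of the classical deterministic equivalent of a log-determinant. Its proof uses geodesic convexity. See [18] for both. Put
$$\mathsf b(Q)=\tfrac1n(\lambda\operatorname{tr}Q-\log\det Q-d).$$
Given classes $c_i$ and bounded deterministic $k\times k$ matrices $H_i\succeq0$, set
$$\mathcal D(Q)=\mathsf b(Q)+\frac1n\sum_i\log\det(I+T_{c_i}(Q)H_i),\qquad\mathcal K(Q)=\frac1n\sum_i\Sigma_{c_i}\otimes H_i(I+T_{c_i}(Q)H_i)^{-1}.$$

**Lemma 5.** *Let $x_i\propto\mathcal E_2$ be independent, with bounded means and $\|\mathrm{Cov}\,x_i-\Sigma_{c_i}\|_F\le C$. Put $\mathcal H=\lambda+\frac1n\sum x_ix_i^T\otimes H_i$. Then $\log\det\mathcal H$ has mean $n\min_{Q\succ0}\mathcal D+o(n)$, and is subgaussian with bounded variance. Moreover, if $1/C\preceq Q\preceq C$,*
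$$\mathcal D(Q)-\min\mathcal D\le\tfrac Cn\|\lambda+\mathcal K(Q)-Q^{-1}\|_F^2 .\tag{3}$$

**Proof.** We have $n\nabla\mathcal D=\lambda+\mathcal K(Q)-Q^{-1}$. So a minimizer $Q_*$ lies between $1/C$ and $1/\lambda$.

Join $Q_*$ to $Q$ by $Q_u=Q_*^{1/2}e^{uY}Q_*^{1/2}$, $u\in[0,1]$. Then $\log\det Q_u$ is affine in $u$. By Cauchy–Binet, $\det(I+T_c(Q_u)H)$ is a nonnegative combination of exponentials of $u$, so it is log-convex. The trace term has second derivative at least $\|Y\|_F^2/Cn$. Thus both $\|Y\|_F^2/Cn$ and $\mathcal D(Q)-\mathcal D(Q_*)$ are at most
$$\partial_u\mathcal D(Q_u)|_{u=1}\le C\|\nabla\mathcal D(Q)\|_F\|Y\|_F.$$
This proves (3), and also $\|Q-Q_*\|_F\le Cn\|\nabla\mathcal D(Q)\|_F$.

Let $G=\mathcal H^{-1}$, let $G_i$ be the same matrix without sample $i$, and put $\bar Q=\mathbb EG$. Then $1/C\preceq\bar Q\preceq1/\lambda$. Let $\mathbf x_i$ be the matrix of $g\mapsto x_i\otimes g$. The resolvent identity reads
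$$I=\lambda G+\frac1n\sum_iG_i\mathbf x_i\big(I+\tfrac1nH_i\mathbf x_i^TG_i\mathbf x_i\big)^{-1}H_i\mathbf x_i^T .$$
For deterministic $\|M\|\le1$, we have $\frac1n\mathbf x_i^TMG_i\mathbf x_i=T_{c_i}(M\bar Q)+o(1)$ in $L^2$. This follows from Lemma 1 and the Efron–Stein inequality, since one sample changes $T_c(MG)$ by $O(1/n)$. Hence
$$\operatorname{tr}M\big(I-\bar Q(\lambda+\mathcal K(\bar Q))\big)=o(n)$$
uniformly in $M$. It follows that $\|n\nabla\mathcal D(\bar Q)\|_F^2=o(n)$, and so $\operatorname{tr}(\bar Q-Q_*)=o(n)$.

Therefore $\frac1n\mathbb E\log\det\mathcal H$ and $\min\mathcal D$ have the same $\lambda$-derivative up to $o(1)$, on compact intervals. Both equal $\frac dn\log\lambda+O(1/\lambda)$ for large $\lambda$. This identifies the mean.

Finally, $\log\det\mathcal H$ depends on $x_i$ through $\log\det(I+B^TB)$, with $B=G_i^{1/2}\mathbf x_iH_i^{1/2}/\sqrt n$. This is $C/\sqrt n$-Lipschitz in $x_i$, so the martingale bound applies. ∎

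## 2. The rate function

### Definition

Fix $\sigma\in(0,1]$ and a training performance $r\in\mathbb R^m$. The dual variables are $t\in\mathbb R^d$, $\omega\in\mathbb R^m$, and $d\times d$ matrices
$$0\prec A\preceq\sigma^{-2}I,\qquad0\prec Q\preceq\lambda^{-1}I .$$
With $g=\nabla\rho(z,y)$ and $H=\nabla^2\rho(z,y)$, define
$$w(z,z',y)=\det\big(I+T_c(Q)H\big)\exp\Big(g\cdot z'-\tfrac12g^TT_c(A)g+\omega\cdot\ell(z,y)\Big),$$
$$\mathsf a(A)=\tfrac1{2n}(\log\det A-\sigma^2\operatorname{tr}A+d),\qquad S_0=\mathsf a(A)+\mathsf b(Q)+\tfrac{\sigma^2}2|\omega|^2-\omega\cdot r .$$
The *action at a point* $\beta$ is
$$S(\beta,t)=\log\mathbb E\,w(\beta^Tx,t^Tx,y)+\lambda\langle t,\beta\rangle+\tfrac{\sigma^2}2\|t\|^2+S_0 .$$

Now take $\mu\in\mathbb R^d$, a covariance $\Gamma\succ0$ and any $d\times d$ matrix $L$. Given $(x,y)$, let $(\zeta,\zeta')$ be centred Gaussian with covariance
$$\begin{pmatrix}T_c(\Gamma)&T_c(\Gamma L^T)\\T_c(L\Gamma)&T_c(L\Gamma L^T)\end{pmatrix}.$$
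The *averaged action* is
$$\begin{aligned}\bar S={}&\log\mathbb E\,w(\mu^Tx+\zeta,\;t^Tx+\zeta',\;y)+\lambda\Big(\langle t,\mu\rangle+\tfrac1n\operatorname{tr}L\Gamma\Big)\\&+\tfrac{\sigma^2}2\Big(\|t\|^2+\tfrac1n\operatorname{tr}L\Gamma L^T\Big)+S_0 .\end{aligned}$$
Set
$$\boxed{\,J(\mu,\Gamma,r)=-\frac{\log\det\Gamma+d}{2n}-\sup_A\ \min_{t,L,Q,\omega}\bar S\,}$$
and $\bar R(\mu,\Gamma)=\mathbb E\,\ell(\mu^Tx+\zeta,y)$. For $E\subset\mathbb R^{2m}$, put
$$I_{n,\sigma}(E)=\inf\big\{J(\mu,\Gamma,r):\ (\bar R(\mu,\Gamma),r)\in E,\ \ 0\prec\Gamma\preceq(\log n)I\big\}.$$
Let $E^\varepsilon$ be the $\varepsilon$-neighbourhood of $E$.

**Theorem 1.** *Assume (H1)–(H3). For every $\varepsilon>0$ there is $\sigma_0>0$ with the following property. If $0<\sigma\le\sigma_0$ and $n\ge n_0(\varepsilon,\sigma)$, then every Borel set $E$ satisfies*
$$\mathbb P(\Pi\in E)\le e^{-n(I_{n,\sigma}(E^\varepsilon)-\varepsilon)}+e^{-n/\varepsilon},$$
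$$\mathbb P(\Pi\in E^\varepsilon)\ge e^{-n(I_{n,\sigma}(E)+\varepsilon)}-e^{-n/\varepsilon}.$$
*The thresholds $\sigma_0,n_0$ depend on the model only through $k,K,m,\kappa$.*

These are the two bounds of a large deviation principle, written so that the data law need not converge with $n$. Taking $E=\{(r',r):|r'-r|\ge a\}$ gives the exponent of the generalization gap. The data enter only through the $\Sigma_c$ and the laws of $(\mu^Tx,t^Tx,y)$.

To see the link with [1], choose $t=0$, $\omega=0$, $L=-Q\Gamma^{-1}$ and $A=Q\Gamma^{-1}Q$. Averaged over $\zeta'$, the weight $w$ then performs the change of variable $z\mapsto z+T_c(Q)\nabla\rho(z,y)$. This is the inverse of the map in [1] that sends a leave-one-out score to a training score.

### Plan of the proof

1. Add noise of size $\sigma$ to the equation $\nabla F=0$, so that its solution has a density.
2. Compute that density with Lemmas 4 and 5.
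3. Integrate it by writing $\beta=\mu+\delta$, with Lemmas 2 and 3.
4. Remove the noise.

### A priori bounds

**Lemma 6.** *Fix $\sigma$. In items 1–3, let $\|\beta\|$, $\|\mu\|$, $\operatorname{tr}\Gamma/n$ and $|r|$ be bounded.*

1. *The minima of $S$ and $\bar S$ are attained, with $|\omega|$, $\|t\|$ and $\frac1n\operatorname{tr}L\Gamma L^T$ bounded. The same holds when $Q$ and a bounded $\omega$ are held fixed.*
2. *Restricting $A$, or $(Q,\omega)$, to a suitable set of bounded cardinality changes the optimal values by $o_\varepsilon(1)$. This set does not depend on $\beta$.*
3. *For fixed $A$, $Q$ and bounded $\omega$, a minimizer $(t,L)$ of $\bar S$ satisfies*
$$\frac{\mathbb E[x\otimes g\,w]}{\mathbb Ew}+\lambda\mu+\sigma^2t=0,\qquad\Big(\sigma^2+\sum_c\Sigma_c\otimes V_c\Big)L=-\lambda-\sum_c\Sigma_c\otimes U_c .\tag{4}$$
*Here $U_c=\mathbb E[\mathbf 1_c\,\partial_z(gw)]/\mathbb Ew$ and $V_c=\mathbb E[\mathbf 1_c\,gg^Tw]/\mathbb Ew\succeq0$ are bounded $k\times k$ matrices.*
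4. *$J$ is bounded below. If $J(\mu,\Gamma,r)\le C$, then $\|\mu\|$, $\operatorname{tr}\Gamma/n$ and $|r|$ are bounded.*

**Proof.** 1. The determinant in $w$ is at least 1. By Jensen's inequality, $\log\mathbb Ew\ge-C(1+|\omega|+\|t\|+(\frac1n\operatorname{tr}L\Gamma L^T)^{1/2})$. The quadratic terms dominate this, and $\mathsf b(Q)\to\infty$ as $Q$ degenerates.

2\. Apart from $\mathsf a(A)+\mathsf b(Q)$, the actions are locally Lipschitz functions of the bounded, finite-dimensional parameters $T_c(A)$, $T_c(Q)$, $\omega$. Cut their range into cells of diameter $\varepsilon$. In each cell, keep a near-maximizer of $\mathsf a$ or a near-minimizer of $\mathsf b$.

3\. The derivative of a Gaussian expectation in the covariance is half the expected Hessian. So the derivative of $\bar S$ in $L$, in a direction $M$, is
$$\tfrac1n\operatorname{tr}M\Gamma\Big[\lambda+\sum_c\Sigma_c\otimes U_c+\Big(\sigma^2+\sum_c\Sigma_c\otimes V_c\Big)L\Big]^T.$$
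Since $\Gamma$ is invertible, the bracket vanishes. The first equation is stationarity in $t$. The bounds follow from item 1.

4\. Put $D^2=\|\mu\|^2+\operatorname{tr}\Gamma/n$. Then $\mathsf a(A)\le C$ and $(\log\det\Gamma+d)/2n\le C\log(2+D)$. Take $Q=I/\lambda$, $\omega=0$, $t=-a\mu$ and $L=-aI$, with $a$ a small constant. This gives $J\ge D^2/C-C$. Taking instead $t=0$, $L=0$ and $\omega=r/|r|$ gives $J\ge|r|-C(1+D^2)$. ∎

## 3. Density of the weights

Let $Z,Z'$ be independent standard Gaussian vectors, independent of the data. Define $(\beta_\sigma,r_\sigma)$ by
$$\nabla F(\beta_\sigma)=\sigma Z/\sqrt n,\qquad r_\sigma=\hat R(\beta_\sigma)+\sigma Z'/\sqrt n .$$
Since $\nabla F$ is a diffeomorphism, this pair has the density
$$q(\beta,r)=\mathbb E\big[\gamma_\sigma(\nabla F(\beta))\,\gamma_\sigma(\hat R(\beta)-r)\det\nabla^2F(\beta)\big].$$

**Proposition 7.** *Uniformly for bounded $\|\beta\|$ and $|r|$,*
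$$q(\beta,r)=\Big(\frac n{2\pi}\Big)^{d/2}\exp\Big(n\sup_A\min_{t,Q,\omega}S(\beta,t)+o(n)\Big).$$

**Proof.** *Step 1: finitely many types.* Let $(g_i,H_i,\ell_i)$ be the values of $(\nabla\rho,\nabla^2\rho,\ell)$ at $(\beta^Tx_i,y_i)$. Take a finite $\varepsilon$-net of the triples with $|g|\le\kappa$, $0\preceq H\preceq\kappa$ and $|\ell|\le1/\varepsilon$. Replace each triple by the nearest net point. With probability $e^{-1/\varepsilon^2}$, use a uniformly random net point instead.

Since $\ell_i$ is subgaussian, the rounding error $e_i$ satisfies $\mathbb Ee^{ue_i}=1+o_\varepsilon(1)$ for each fixed $u$. Write $q$ as the normalizing constants of the two Gaussian densities times $\mathbb Ee^{nU}$, and let $\tilde U$ be the rounded version of $U$. Put $\Xi=1+\|X\|^2/n$ and $\bar e=\frac1n\sum e_i$. With constants independent of $\varepsilon$,
$$|U-\tilde U|\le C\Xi(\bar e^{1/2}+\bar e^2),\qquad\max(U,\tilde U)\le C+C\log\Xi,\qquad\mathbb EU,\ \mathbb E\tilde U\ge-C .$$
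By Chernoff's bound and Lemma 1, for any $a,N>0$ we have $\mathbb P(|U-\tilde U|>a)\le e^{-Nn}$ once $\varepsilon$ is small. By Cauchy–Schwarz, this event contributes negligibly to both expectations. So rounding changes $\frac1n\log q$ by $o_\varepsilon(1)+o(1)$. It changes $\sup\min S$ by $o_\varepsilon(1)$, because the minimizers are bounded uniformly in $\varepsilon$.

We now work with the rounded variables, and call $(c_i,g_i,H_i,\ell_i)$ the *type* of sample $i$.

*Step 2: tilting.* Fix $A$, and let $(t,Q,\omega)$ minimize $S$. Let $\nu$ be the one-sample law with density proportional to $w$. The constraint $Q\preceq I/\lambda$ is inactive: a minimum over all $Q\succ0$ exists, and its stationarity equation forces that bound. Stationarity reads
$$\mathbb E_\nu\nabla F+\sigma^2t=0,\qquad\mathbb E_\nu\hat R-r+\sigma^2\omega=0,\qquad Q^{-1}=\lambda+\mathbb E_\nu\mathcal K(Q).\tag{5}$$

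Put $\hat\Omega=\frac1n\sum\Sigma_{c_i}\otimes g_ig_i^T$ and $\mathcal A(A)=\mathsf a(A)-\frac1{2n}\operatorname{tr}A\hat\Omega$. Then
$$\mathcal A(A)\le-\tfrac1{2n}\log\det(\sigma^2+\hat\Omega),\tag{6}$$
with equality at $A=(\sigma^2+\hat\Omega)^{-1}$.

We have $\gamma_\sigma(v)=\gamma_\sigma(v+\sigma^2t)\,e^{n\langle t,v\rangle+n\sigma^2\|t\|^2/2}$, and likewise for $\omega$. This gives the exact identity
$$q=e^{nS}\,\mathbb E_\nu\Big[\gamma_\sigma(\nabla F+\sigma^2t)\,e^{-n\mathcal A(A)}\cdot\det\nabla^2F\,e^{-n\mathcal D(Q)}\cdot\gamma_\sigma(\hat R-r+\sigma^2\omega)\Big].\tag{7}$$
It remains true if both sides are restricted to one histogram of types.

Condition on the types under $\nu$. The $x_i$ remain independent. Thanks to the random rounding, their laws have densities bounded in $L^2$ with respect to the class laws. By Lemma 1, Lemma 5 applies to $\nabla^2F$. Lemma 4 applies to the centred vectors $x_i\otimes g_i$, and $\|\Omega-\hat\Omega\|_F\le C$.

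The event that $\frac1n\log\det\nabla^2F$ differs from $\min\mathcal D$ by a fixed amount has probability at most $e^{-n^2/C}$. The integrand in (7) has $L^2$ norm at most $(n/2\pi)^{d/2}e^{Cn}$, so that event can be neglected.

*Step 3: upper bound.* There are polynomially many histograms. For each, apply (7) with $A=(\sigma^2+\hat\Omega)^{-1}$. By Lemma 4, the first factor has conditional mean at most $(n/2\pi)^{d/2}e^{o(n)}$. The second is at most $e^{o(n)}$, since $\mathcal D(Q)\ge\min\mathcal D$. The third is at most polynomial in $n$.

*Step 4: lower bound.* Take any $A$. With $\nu$-probability tending to 1, the type frequencies are within $o(1)$ of their means. For such types, (5) and (3) show that:

- $\nabla F+\sigma^2t$ has conditional mean of norm $o(1)$;
- $\mathcal D(Q)=\min\mathcal D+o(1)$;
- $\hat R-r+\sigma^2\omega=o(1)$.

By Lemma 4 and (6), the expectation in (7) is at least $(n/2\pi)^{d/2}e^{-o(n)}$. ∎

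## 4. Integration over the weights

We now prove Theorem 1. Write $\Pi_\sigma=(R(\beta_\sigma),r_\sigma)$ and $\mathcal V_A(\beta)=\min_{t,Q,\omega}S(\beta,t)$.

### Removing the noise

Strong convexity gives $\|\hat\beta\|\le C\|X\|/\sqrt n$ and $\|\beta_\sigma-\hat\beta\|\le\sigma\|Z\|/(\lambda\sqrt n)$. The map $R$ is $C$-Lipschitz, and $\hat R$ is $C\|X\|/\sqrt n$-Lipschitz.

Outside an event of probability $e^{-n/\varepsilon}$, the norms of $X,Z,Z'$ are at most $D\sqrt n$, where $D=D(\varepsilon)$. Then $(\beta_\sigma,r_\sigma)$ is bounded, and $|\Pi_\sigma-\Pi|\le CD^2\sigma\le\varepsilon/2$ for small $\sigma$.

It therefore suffices to prove the two bounds for $\Pi_\sigma$, with $\sigma$ fixed and $(\beta_\sigma,r_\sigma)$ in a bounded set. In the rest of this section, $\varepsilon$ denotes a new, arbitrarily small discretization parameter.

### Upper bound

By Proposition 7 and Lemma 6(2), there are $r$ and $A$ such that the probability in question is at most $e^{no_\varepsilon(1)+o(n)}$ times the total mass $|\pi|$ of
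$$\pi(d\beta)=(n/2\pi)^{d/2}e^{n\mathcal V_A(\beta)}\,\mathbf 1\{\|\beta\|\le C,\ (R(\beta),r)\in E\}\,d\beta .$$
We may assume $\pi\ne0$. Apply Lemma 2 to obtain $\mu$, $\pi'$ and $\delta=\beta-\mu$.

By (4), every optimal $L$ lies in a family $\mathcal L$ parametrized by the bounded matrices $(U_c,V_c)$. This family does not depend on $\Gamma$. It has an $\varepsilon$-net of bounded cardinality in operator norm.

For $L$ in this net, consider the $2k\times2k$ matrices $[\delta,L\delta]^TM[\delta,L\delta]$, where $M\in\{I,\Sigma_1,\dots,\Sigma_K\}$. Partition the space according to their values, to accuracy $\varepsilon$. Let $\pi''$ be $\pi'$ conditioned on the heaviest cell, whose mass is bounded below. Under $\pi''$:

- $\delta$ is diffuse;
- $\Gamma=n\mathbb E\delta\delta^T$ satisfies $0\prec\Gamma\preceq C\sqrt{\log n}\,I\preceq(\log n)I$;
- for every $L\in\mathcal L$, the matrices above are within $o_\varepsilon(1)$ of their means.

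The two reweightings cost a factor $e^{-O(s)}=e^{-o(n)}$. Computing the differential entropy of $\pi''$ from its density gives
$$\log|\pi|\le\tfrac d2\log\tfrac n{2\pi}+\mathrm{Ent}(\pi'')+n\,\mathbb E_{\pi''}\mathcal V_A+o(n).$$
Gaussians maximize entropy at given second moments, so $\mathrm{Ent}(\pi'')\le\frac12\log\det(2\pi e\Gamma/n)$.

Let $(t,L,Q,\omega)$ minimize $\bar S$ for this $(\mu,\Gamma,r,A)$. Then $\mathcal V_A(\mu+\delta)\le S(\mu+\delta,t+L\delta)$. Apply Lemma 3(1), in each class, to the diffuse matrix $[\delta,L\delta]$. With probability tending to 1,
$$S(\mu+\delta,t+L\delta)=\bar S+o_\varepsilon(1),\qquad R(\mu+\delta)=\bar R(\mu,\Gamma)+o_\varepsilon(1).$$
The difference $S-\bar S$ is bounded, so the first relation also holds in mean. Therefore
$$\tfrac1n\log|\pi|\le-J(\mu,\Gamma,r)+o_\varepsilon(1)+o(1).$$
The second relation puts $(\bar R(\mu,\Gamma),r)$ within $o_\varepsilon(1)$ of $E$. This is the upper bound.

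### Lower bound

The claim is trivial unless $I_{n,\sigma}(E)$ is bounded above. Choose a nearly optimal $(\mu,\Gamma,r)$, which is bounded by Lemma 6(4), and a nearly optimal $A$. Let $\delta\sim N(0,\Gamma/n)$. It is diffuse.

Fix $(Q,\omega)$ in the finite set of Lemma 6(2), and let $(t,L)$ minimize $\bar S$. At the point $(\mu+\delta,t+L\delta)$,
$$\nabla_tS=\frac{\mathbb E_x[x\otimes g\,w]}{\mathbb E_xw}+\lambda(\mu+\delta)+\sigma^2(t+L\delta).$$
By Lemma 3, the ratio equals
$$\frac{\mathbb E[x\otimes g\,w]}{\mathbb Ew}+\sum_c(\Sigma_c\otimes U_c)\delta+\sum_c(\Sigma_c\otimes V_c)L\delta+o(1)$$
in probability, where the expectations are now those of $\bar S$. By (4), $\|\nabla_tS\|\to0$. Since $S$ is $\sigma^2$-strongly convex in $t$,
$$\min_{t'}S(\mu+\delta,t')\ge S(\mu+\delta,t+L\delta)-o(1)=\bar S-o(1)$$
in probability.

Take the minimum over the finite set of $(Q,\omega)$. On a bounded set of $\beta$ whose $N(\mu,\Gamma/n)$-probability tends to 1, we obtain
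$$\mathcal V_A(\beta)\ge\min\bar S-o_\varepsilon(1),\qquad|R(\beta)-\bar R(\mu,\Gamma)|\le\varepsilon .$$
Such a set has volume at least $\det(2\pi e\Gamma/n)^{1/2}e^{-o(n)}$. Integrate Proposition 7 over this set and over the $\varepsilon$-ball around $r$, noting that $\mathcal V_A$ is Lipschitz in $r$. The result is at least $\exp(-nJ(\mu,\Gamma,r)-no_\varepsilon(1)-o(n))$. Theorem 1 follows. ∎

## 5. Range of the Gaussian prediction

In Theorem 1, a rare training set may move $\mu$ towards a non-Gaussian direction that typical training sets ignore. We show that, for an independent block of features, this does not happen under small exponential tilts.

Take $m=1$, and add the following hypothesis.

- **(H4)** $x=(x',x'')$, where, given the class, $x''$ is centred and independent of $(x',y)$.

The two blocks may have any dimensions, and the coordinates of $x''$ may be dependent. The *Gaussian twin* replaces $x''$ by $N(0,\mathrm{Cov}(x''\mid c))$, for both training and testing. If $x'$ is Gaussian in each class, the twin is the Gaussian mixture with the same means and covariances as $x$. A superscript $G$ refers to the twin. Put
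$$\Lambda_n(\theta)=\tfrac1n\log\mathbb Ee^{n\theta R(\hat\beta)}.$$

**Theorem 2.** *Under (H1)–(H4), there is $\theta_0>0$, depending only on $k,K,\kappa$, such that*
$$\sup_{|\theta|\le\theta_0}|\Lambda_n(\theta)-\Lambda_n^G(\theta)|\to0 .$$

The proof combines Lemmas 2 and 3 with Lindeberg's interpolation and the leave-one-out method [1,19], all under the tilted law.

### Two minimizers

Let $P$ and $P^G$ be the two laws of $(x,y)$, and put $P_u=(1-u)P+uP^G$. Viewed as a mixture of $2K$ classes, $P_u$ satisfies (H2) and (H4). Let $R_u$ be its test performance.

For small $\varepsilon$, both $F^0=F$ and $F^1=F+\varepsilon R_u$ are $\lambda/2$-strongly convex. Their minimizers $B=(\beta^0,\beta^1)$ satisfy $\|\beta^1-\beta^0\|\le C\varepsilon$. The quantity
$$\Delta=(\min F^1-\min F^0)/\varepsilon$$
lies between $R_u(\beta^1)$ and $R_u(\beta^0)$. So $|\Delta-R_u(\hat\beta)|\le C\varepsilon$. Here $C$ does not depend on $\varepsilon$.

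Put $\Phi(u)=\frac1n\log\mathbb E_{P_u}e^{n\theta\Delta}$. It suffices to prove $\Phi'(u)\to0$ uniformly, for each small fixed $\varepsilon$, with $\theta_0$ independent of $\varepsilon$.

Let $\langle\cdot\rangle$ denote expectation under the law tilted by $e^{n\theta\Delta}$, with $|\theta|\le1$. We have $|\Delta|+\|B\|\le C(1+\|X\|/\sqrt n)$. By Lemma 1, there is $D$, independent of $\varepsilon$, such that $\|X\|\le D\sqrt n$ and $\|B\|\le D$ outside tilted probability $e^{-n}$.

### Leaving one sample out

Let $(x,y)$ be the last sample. A subscript $-$ means that it is removed, keeping the factor $1/n$. For $j=0,1$, put
$$z^j=(\beta_-^j)^Tx,\qquad Q^j=\nabla^2F^j_-(\beta_-^j)^{-1},\qquad T^j=T_c(Q^j).$$
For $T\succeq0$, let $g(z,T)$ be the unique solution of $g=\nabla\rho(z-Tg,y)$, and set $e(z,T)=\rho(z-Tg,y)+\frac12g^TTg$. Then $\nabla_ze=g$ and $\partial_Te=-\frac12gg^T$. The map $g$ is monotone in $z$. For bounded $T$, its first and second derivatives in $(z,T)$ are bounded.

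Write $O_*(1)$ for a variable $Y$ such that, for each fixed $a$, $\mathbb E_xe^{a|Y|}$ is bounded for large $n$.

**Lemma 8.** *Condition on the first $n-1$ samples, with $\|X_-\|\le D\sqrt n$. For bounded $v$, both $n\langle v,\beta^j-\beta_-^j\rangle$ and $n\|\beta^j-\beta_-^j\|^2$ are $O_*(1)$. Moreover, in probability,*
$$\nabla\rho((\beta^j)^Tx,y)-g(z^j,T^j)\to0,\qquad n(\min F^j-\min F_-^j)-e(z^j,T^j)\to0 .$$

**Proof.** Drop $j$. Put $\hat T=\mathbf x^TQ\mathbf x/n$, which is $T+o(1)$ by Lemma 1. Put $h=-Q\mathbf x\,g(z,\hat T)/n$. The first-order terms in $\nabla F(\beta_-+h)$ cancel, and Taylor's formula gives
$$n\|\nabla F(\beta_-+h)\|\le C\big(\phi(x)^2+\|x\|^2/n\big),\qquad\phi(x)=n^{-3/4}\Big(\sum_{i<n}\|\mathbf x_i^TQ\mathbf x\|_F^4\Big)^{1/4}.$$
The function $\phi$ has bounded mean and is $Cn^{-1/4}$-Lipschitz, so the right side is $O_*(1)$. By strong convexity, $n\|\beta-\beta_--h\|=O_*(1)$. This proves the claims on $\beta$ and $\nabla\rho$.

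Expanding $F_-$ to second order gives $n(F(\beta_-+h)-\min F_-)=e(z,\hat T)$, up to $O(\sum_{i<n}|h^Tx_i|^3+n\|h\|^3)$. This error and $n(F(\beta_-+h)-\min F)$ both tend to $0$ in probability. ∎

Let $W=e^{n\theta(\Delta-\Delta_-)}$. By strong convexity, $n(\min F^j-\min F_-^j)$ is within $C\|x\|^2/n$ of $\rho(z^j,y)$. So $\log W=O_*(1)$, whatever the other samples are. In particular, the tilts by $\Delta$ and by $\Delta_-$ give laws of the first $n-1$ samples with mutually bounded densities.

By Lemma 8, inside expectations we may replace $W$ by
$$\bar W=\exp\Big(\tfrac\theta\varepsilon\big[e(z^1,T^1)-e(z^0,T^0)\big]\Big).$$

### The weights do not align with the second block

**Lemma 9.** *There is $\theta_0>0$ such that the following holds for $|\theta|\le\theta_0$ and all small $\varepsilon$. For each fixed $N>0$, uniformly over unit vectors $v$ supported on the $x''$-rows of $B$,*
$$\big\langle e^{Ns\,v\cdot B}\,\mathbf 1_{\|B\|\le D}\big\rangle\le e^{sD^2/2+o(s)} .$$

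**Proof.** Apply Lemma 2 to the tilted law of $B$, multiplied by $e^{Ns\,v\cdot B}$. This gives $\mu=(\mu^0,\mu^1)$ and an exchangeable law $\pi'$ on the samples. Since $s=o(n)$, the event $\|X\|>D\sqrt n$ remains exponentially negligible. Hence $B-\mu$ is diffuse.

The left side of the claim is at most $e^{sD^2/2}\mathcal N(0)\le e^{sD^2/2}\mathcal N(\mu)$. Positivity of relative entropy gives $\log\mathcal N(\mu)\le Ns\,v\cdot\mu$. It therefore suffices to show that the $x''$-rows $\mu''$ of $\mu$ tend to $0$.

Put $m_0=(\mu^0)''$ and $m_1=(\mu^0-\mu^1)''/\varepsilon$, padded with zeros. Let $\alpha_j=\|m_j\|$ and $\xi_j=m_j^Tx$. Test the equations $\nabla F^j(\beta^j)=0$ against $m_0$ and $m_1$, and use exchangeability. With $g^j=\nabla\rho((\beta^j)^Tx,y)$,
$$\lambda\alpha_0^2=-\mathbb E_{\pi'}[\xi_0\cdot g^0],\qquad\lambda\alpha_1^2=-\mathbb E_{\pi'}\Big[\xi_1\cdot\frac{g^0-g^1}\varepsilon\Big]+\mathbb E_{\pi'}\langle m_1,\nabla R_u(\beta^1)\rangle .\tag{8}$$

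By Lemma 8, removing the last sample changes the weight $e^{Ns\,v\cdot B-s\|B-\mu\|^2/2}$ by a factor $e^{(s/n)O_*(1)}$, which tends to 1. So the first two expectations in (8) have the form
$$\frac{\mathbb E_-\mathbb E_x[\,\cdot\;\bar W]}{\mathbb E_-\mathbb E_x\bar W}+o(1).$$
Here $\mathbb E_-$ integrates the other samples, restricted to $\|X_-\|\le D\sqrt n$, with the weights evaluated at $\Delta_-$ and $B_-$. Under this law, $B_--\mu$ is diffuse.

Apply Lemma 3(1), using a finite net for the bounded parameters $T^0,T^1$. It allows us to replace $(B_--\mu)^Tx$ by a Gaussian vector independent of $(x,y)$ given the class. By (H4), we can then write
$$z^0=u_0+\xi_0,\qquad z^1=z^0-\varepsilon(u_1+\xi_1),$$
where, given the class, $(\xi_0,\xi_1)$ is centred and independent of $(u_0,u_1,y)$.

From here on, the constants do not depend on $\varepsilon$ or $N$. The $\alpha_j$ are bounded, $\xi_j$ is subgaussian at scale $C\alpha_j$, and $u_1$ is subgaussian at scale $C$. Also $\|T^1-T^0\|\le C\varepsilon$, because the two Hessians differ by at most $C\varepsilon n$ in nuclear norm.

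Regard $g_0=g(z^0,T^0)$, $h=(g(z^0,T^0)-g(z^1,T^1))/\varepsilon$ and $\bar W$ as functions of $(\xi_0,\xi_1)$. Then $g_0$ is monotone in $\xi_0$, and $h$ is monotone in $\xi_1$. With $Y=1+|u_1|+|\xi_1|$,
$$|h|+|\partial_{\xi_0}h|\le CY,\qquad|\log\bar W|+|\nabla_\xi\log\bar W|\le C|\theta|Y .$$
In particular, $\mathbb E\bar W\ge1/C$.

By centring and independence, we may subtract from $g_0\bar W$ and $h\bar W$ their values at $\xi=0$. The monotone increments $g_0(\xi_0)-g_0(0)$ and $h(\xi_0,\xi_1)-h(\xi_0,0)$ contribute with a favourable sign. The remaining terms give
$$-\mathbb E[\xi_0\cdot g_0\bar W]\le C|\theta|\alpha_0(\alpha_0+\alpha_1),$$
$$-\mathbb E[\xi_1\cdot h\bar W]\le C\alpha_0\alpha_1+C|\theta|\alpha_1(\alpha_0+\alpha_1).$$
The same Gaussian replacement and subtraction bound the last term of (8) by $C\alpha_1(\alpha_0+\varepsilon\alpha_1)+o(1)$.

For small $\theta$ and $\varepsilon$, any limit point of $(\alpha_0,\alpha_1)$ thus satisfies $\alpha_1\le C\alpha_0$ and $\alpha_0\le C|\theta|(\alpha_0+\alpha_1)$. For small $\theta_0$, both vanish. ∎

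### Proof of Theorem 2

Measure the non-Gaussianity of the second block by
$$\Psi(B)=\sum_c\mathcal W_1\Big(\mathrm{Law}_P(B''^Tx''\mid c),\ \mathrm{Law}_{P^G}(B''^Tx''\mid c)\Big).$$
This is a $C$-Lipschitz function of $B''$. We claim that $\Psi(B)\to0$ in tilted probability.

Suppose instead that, along a subsequence, $\{\Psi(B)\ge a,\ \|B\|\le D\}$ has tilted probability at least $a>0$. Apply Lemma 2 to the restriction to this event, and write $B=\mu+\delta$. Lemma 3(1), applied to a finite net of Lipschitz test functions, gives $\Psi(\delta)\to0$. Hence $\|\mu''\|\ge2a'$ for some constant $a'>0$.

Put $v=\mu''/\|\mu''\|$. The event $\{v\cdot B\ge a',\ \|B\|\le D\}$ has probability tending to 1 under the localized law. So its tilted probability is at least $\frac a2e^{-sD^2/2}$. This contradicts Lemma 9 when $Na'>D^2$, and proves the claim. It follows that $\Psi(B_-)\to0$ under the law $\langle\cdot\rangle_-$ tilted by $e^{n\theta\Delta_-}$.

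Differentiating in $u$ gives
$$\Phi'(u)=\theta\big\langle R^G(\beta^1)-R(\beta^1)\big\rangle+\frac{\langle\mathbb E_{P^G}W-\mathbb E_PW\rangle_-}{\langle\mathbb E_{P_u}W\rangle_-},$$
where the inner expectations are over the last sample. The first term is $O(\langle\Psi(B)\rangle)=o(1)$.

In the second term, the denominator is bounded below and $W$ may be replaced by $\bar W$. The matrices $T^j$ and the law of $(x',y)$ are the same under $P$ and $P^G$. The block $x''$ enters $\bar W$ only through $(B_-'')^Tx''$. Since $\Psi(B_-)\to0$, the numerator tends to $0$. Thus $\Phi'\to0$. Integrate in $u$, and let $\varepsilon\to0$. ∎

### The window can end

Take $k=1$ and $\rho=\ell=\log(1+e^{-yz})$. Let $y$ be a uniform sign independent of $x$. Let $x=x''=(\xi,Z)$, where $\xi$ is a uniform sign and $Z\sim N(0,I_{p-1})$ is independent of $\xi$. Let $z_*$ maximize $z/(1+e^z)$, and put $\lambda=1/(z_*(1+e^{z_*}))$. For $p=O(n)$, hypotheses (H1)–(H4) hold, and the twin has $x\sim N(0,I_p)$.

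**Proposition 3.** *There are constants $r_G<r$ and $C$ such that $R^G(\hat\beta)\le r_G$ surely in the twin, whereas $\mathbb P(R(\hat\beta)\ge r)\ge e^{-Cn}$ in the original model. Consequently, for $\theta\ge0$,*
$$\Lambda_n(\theta)-\Lambda_n^G(\theta)\ge\theta(r-r_G)-C .$$

**Proof.** Put $u_i=y_i\hat\beta^Tx_i$. Stationarity gives $\lambda\|\hat\beta\|^2=\frac1n\sum u_i/(1+e^{u_i})\le\lambda z_*^2$, so $\|\hat\beta\|\le z_*$.

We have $R(\beta)=\mathbb E\log(2\cosh(\beta^Tx/2))$. With $G\sim N(0,1)$, the test loss of the twin is therefore at most
$$r_G=\mathbb E\log(2\cosh(z_*G/2))<\log(2\cosh(z_*/2))=R(z_*e_1).$$
The inequality is the strict concavity of $u\mapsto\log\cosh\sqrt u$.

In the original model, consider the event that $\xi_i=y_i$ for all $i$ and $\|\frac1n\sum y_iZ_i\|\le a$. It has probability at least $e^{-C(a)n}$. On it, $\|\nabla F(z_*e_1)\|\le a$, so $\|\hat\beta-z_*e_1\|\le a/\lambda$. Taking $a$ small proves the claim. ∎

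In this example, every locally uniform limit of $\Lambda_n-\Lambda_n^G$ vanishes on an interval without vanishing identically. It is therefore not analytic: Gaussian universality of the exponent ends through a phase transition.

## Conclusion

Under (H1)–(H3), the exponential probabilities of smooth test and training performances are given by the variational formula of Theorem 1. No contraction condition, independence of coordinates or Gaussian score is needed. Under (H4) as well, the Gaussian twin gives the right log-Laplace transform of the test performance near the origin, though not always globally.

**Main ingredients:**

- a local limit theorem at the exponential scale, in dimension proportional to $n$;
- the splitting of any law of the weights into a point and a diffuse part;
- the Gaussian behaviour of diffuse weights against concentrated data.

We have not treated $\lambda=0$ or a growing number of classes, and we have not located the end of the Gaussian window.

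---

[1] C. Louart, R. Couillet, M. E. A. Seddik. The asymptotic performance of DNN's seen from the softmax layer: a random matrix and concentration-of-measure approach. Slides, GIPSA-lab.

[2] M. E. A. Seddik, C. Louart, R. Couillet, M. Tamaazousti. The unexpected deterministic and universal behavior of large softmax classifiers. AISTATS 2021.

[3] X. Mai, Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. ICLR 2025.

[4] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[5] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[6] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. MSML 2020.

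[7] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

[8] S. Bartolucci, F. Caccioli, F. Caravelli, P. Vivo. Large deviations for linear regressions. arXiv:2609.03111.

[9] A. Almudevar, C. Field, J. Robinson. The density of multivariate M-estimates. Ann. Statist., 2000.

[10] A. Katsevich. Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

[11] F. Augeri, A. Guionnet, J. Husson. Large deviations for the largest eigenvalue of sub-Gaussian matrices. arXiv:1911.10591. N. Cook, R. Ducatez, A. Guionnet. Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, 2023.

[12] T. Kim. Regularized bulk universality versus bounded-disorder nonuniversality for annealed complexity of spherical $p$-spin landscapes. arXiv:2607.27613. W.-K. Chen, T.-L. Lu, A. Sen. Universality of annealed complexity in the spherical pure $p$-spin model. arXiv:2610.23701.

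[13] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. Electron. Commun. Probab., 2015.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

[15] H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. GAFA Seminar Notes, 2020.

[16] W. Beckner. Inequalities in Fourier analysis. Ann. of Math., 1975. H. J. Brascamp, E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. Adv. Math., 1976.

[17] S. Bobkov, G. Chistyakov. Entropy power inequality for the Rényi entropy. IEEE Trans. Inform. Theory, 2015. Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inform. Theory, 2016.

[18] W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. Ann. Appl. Probab., 2007. A. Wiesel. Geodesic convexity and covariance estimation. IEEE Trans. Signal Process., 2012.

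[19] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. PNAS, 2013.
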